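# Small Polar Penalties Force Gaussian Features, but Only Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

A random vector in $\mathbb R^d$ is a standard Gaussian exactly when its magnitude follows $\chi_d$, its direction is uniform, and the two are independent. Das and Chaudhari turn these conditions into three penalties for self-supervised learning. Their theorem applies only when all three penalties vanish.

Our first result is a sharp quantitative form of that theorem. If the penalties are at most $a$, $b$ and $c$, the largest possible 2-Wasserstein distance to the Gaussian has order $a^{1/2}+b^{1/(d+3)}+(\log 1/c)^{-3/4}$, in every dimension $d\ge2$. Our second result determines how well pairwise inner products control a distribution on the sphere. The worst distance to the uniform distribution is $b^{1/(d+3)}$ up to absolute constants, and it is asymptotic to $2\sin(\frac12\arcsin b^{1/(d+3)})$ as $d\to\infty$, uniformly in $b$. Our third result shows that the same curve gives the worst distance to the Gaussian on the scale $\sqrt d$, whether or not independence is enforced.

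## 1. Introduction

LeJEPA [1] prevents feature collapse by pushing the distribution of the embeddings $u\in\mathbb R^d$ towards $\gamma=\mathrm N(0,I_{d\times d})$. Das and Chaudhari [7] impose this target in polar coordinates. Write $u=\rho\hat u$ with $\rho=\|u\|$, and let $\sigma$ be the uniform distribution on $S^{d-1}$.

Their main theorem [7, Theorem 1] is the polar decomposition: $u\sim\gamma$ if and only if $\rho\sim\chi_d$, $\hat u\sim\sigma$, and $\rho$ is independent of $\hat u$. They combine it with a result of Jiang and Pham [9, Proposition 1], according to which $\hat u\sim\sigma$ if and only if the inner product of two independent copies of $\hat u$ has the distribution $\mathcal C_d$. This distribution has density proportional to $(1-s^2)^{(d-3)/2}$ on $[-1,1]$.

Each condition gives a penalty. Let $P$ be the distribution of a nonzero random vector $u$ with finite second moment. We identify it with the distribution of $(\rho,\hat u)$. Let $P_\rho$ and $\mu$ be its marginals, let $Q=P_\rho\otimes\mu$, and let $\nu_\mu$ be the distribution of $\langle x,x'\rangle$ for independent $x,x'\sim\mu$. The population forms of the penalties in [7] are

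$$
\ell_\rho=W_2^2(P_\rho,\chi_d),\qquad
\ell_{\hat u}=W_2^2(\nu_\mu,\mathcal C_d),\qquad
\ell_\perp=\iint\kappa\,\mathrm d(P-Q)\,\mathrm d(P-Q).
\tag{1}
$$

The last one is the squared maximum mean discrepancy for the kernel

$$
\kappa\big((\rho,x),(\rho',x')\big)=\exp\Big(-\frac{(\rho-\rho')^2}{2\tau_\rho^2}-\frac{\|x-x'\|^2}{2\tau_{\hat u}^2}\Big)
$$

with fixed bandwidths $\tau_\rho,\tau_{\hat u}>0$. The regularizer PolarReg of [7] enforces the first two penalties and omits the third. All Wasserstein distances in this paper use the Euclidean metric, including those on the sphere.

The results above say that $P=\gamma$ when the three penalties are zero. They give no estimate when the penalties are only small. We therefore study

$$
\mathcal D_d(a,b,c)=\sup\big\{W_2(P,\gamma):\ \ell_\rho\le a,\ \ell_{\hat u}\le b,\ \ell_\perp\le c\big\}.
$$

In this notation, the known statement is $\mathcal D_d(0,0,0)=0$.

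**Our first result determines $\mathcal D_d(a,b,c)$ up to a constant factor, jointly in all three arguments (Thm. 1).** It requires no density or smoothness of $P$, and no moment beyond the second.

The angular penalty compares two distributions on an interval, yet it must control a distribution on a sphere of dimension $d-1$. **Our second result gives the sharp rate for this problem with constants that do not depend on $d$, and the exact leading constant as $d\to\infty$ (Thm. 2).** To our knowledge, no stability rate for general distributions was known for the characterization of Jiang and Pham.

**Our third result is the exact high-dimensional limit of $\mathcal D_d/\sqrt d$, which does not depend on $c$ (Thm. 3).** It therefore applies to PolarReg itself. Sec. A discusses earlier work and the origin of the tools we use. Sec. B contains all proofs.

## 2. Methods

### 2.1. The polar decomposition is stable, with a different rate for each penalty

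**Theorem 1 (Sharp stability of the polar decomposition).** *Let $d\ge2$. There is a constant $C$, depending only on $d$ and the bandwidths, such that for all $a,b\in[0,1]$ and $c\in[0,1/2]$,*

$$
\frac1C\,\Psi\ \le\ \mathcal D_d(a,b,c)\ \le\ C\,\Psi,
\qquad
\Psi=a^{1/2}+b^{1/(d+3)}+\Big(\log\frac1c\Big)^{-3/4}.
$$

*The last term is read as $0$ when $c=0$. Each term of the lower bound is attained, up to a constant, by a distribution whose other two penalties are exactly zero.*

Sec. B.7 assembles the proof. The first exponent comes from shifting the magnitude. The next two paragraphs give intuition for the other two.

**The angular exponent.** Divide the sphere into cells of diameter $r$ and merge each cell into a point. Two directions share a cell with probability about $r^{d-1}$, and their inner product then moves by about $r^2$. This suggests a penalty of order $r^{d-1}\cdot r^4=r^{d+3}$. The upper bound must show that no other perturbation is cheaper. The lower bound must arrange that the remaining pairs of directions cost no more than this.

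**The independence exponent.** On the whole line, a Gaussian kernel with error $e^{-L}$ controls frequencies up to about $\sqrt L$. This would suggest the exponent $1/2$. But magnitudes are nonnegative, so we can work with $\sqrt\rho$ instead. The function $\cos(t\sqrt\rho)$ is entire in $\rho$, and testing against it amplifies the error by only $\exp(O(t^{4/3}))$. This allows frequencies of order $L^{3/4}$.

### 2.2. Inner products control the directions with dimension-free constants

For distributions $\mu$ on the sphere, let

$$
\omega_d(b)=\sup\{W_2(\mu,\sigma):\ \ell_{\hat u}(\mu)\le b\},
\qquad
\varphi(r)=2\sin\Big(\tfrac12\arcsin\min\{r,1\}\Big).
$$

For $r\in[0,1]$, $\varphi(r)$ is the distance from the center to the boundary of a spherical cap of angle $\arcsin r$. It satisfies $r\le\varphi(r)\le\sqrt2\,r$.

**Theorem 2 (Sharp stability of the inner product characterization).** *Let $b\in[0,1]$.*

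*(a) For every $d\ge2$,*

$$
\omega_d(b)\le\Big(1+\frac6d\Big)\varphi\big((d^8b)^{1/(d+3)}\big)\le29\,b^{1/(d+3)}.
$$

*(b) For every $d\ge6$,*

$$
\omega_d(b)\ge\Big(1-\frac1d\Big)\varphi\big((d^{-6}b)^{1/(d+3)}\big)\ge\frac16\,b^{1/(d+3)}.
$$

*(c) There is an absolute constant $c_0>0$ such that $\omega_d(b)\ge c_0\,b^{1/(d+3)}$ for every $d\ge2$.*

*(d) As $d\to\infty$, the ratio $\omega_d(b)/\varphi(b^{1/(d+3)})$ tends to $1$ uniformly over $b\in(0,1]$.*

For the upper bound, we smooth $\mu$ over caps and bound the remaining transport cost by the integral of one function against $\nu_\mu-\mathcal C_d$ (Sec. B.2). For the lower bound, random point sets suffice when $d\ge6$ (Sec. B.3). In lower dimensions, our estimates for random points are too weak. There we construct a bounded density whose energy at each harmonic degree is prescribed exactly (Sec. B.4).

### 2.3. In high dimensions, the independence penalty does not change the guarantee

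The value $c=\infty$ places no constraint on the dependence between magnitude and direction. This is the setting of PolarReg.

**Theorem 3 (The high-dimensional limit).** *For $d\ge6$, $a\ge0$, $b\in[0,1]$, $c\in[0,\infty]$ and any bandwidths,*

$$
\sqrt{d-2}\,\Big(1-\frac1d\Big)\varphi\big((d^{-6}b)^{1/(d+3)}\big)
\ \le\ \mathcal D_d(a,b,c)\ \le\
\sqrt a+\sqrt2+\sqrt d\,\Big(1+\frac6d\Big)\varphi\big((d^{8}b)^{1/(d+3)}\big).
$$

*In particular, if $a_d=o(d)$ and $b_d^{1/d}\to r\in[0,1]$, then for every sequence $c_d\in[0,\infty]$,*

$$
\frac{\mathcal D_d(a_d,b_d,c_d)^2}{d}\ \longrightarrow\ 2-2\sqrt{1-r^2}.
$$

Sec. B.7 gives the proof. To leading order, omitting the independence penalty loses nothing in this worst case. On the other hand, the angular penalty must be exponentially small in $d$ before the limit falls below $2$, which is the value for an independent coupling.

## 3. Consequences and Scope

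**The rates are slow at practical embedding dimensions.** Take $d=256$, a dimension used in [7]. The lower bound of Thm. 3 gives a distribution with $\ell_\rho=\ell_\perp=0$ and $\ell_{\hat u}\le10^{-8}$ whose distance to $\gamma$ exceeds $0.9\sqrt d$. To guarantee a distance of at most $\sqrt d/2$, one needs $b<10^{-66}$.

**These examples are consistent with the absence of rank collapse.** The guarantees in [7, Remarks B.3 and B.4] concern second moments. The Wasserstein distance is stronger, since it also detects concentration on a finite set of rays.

**The theorems concern population penalties.** We treat one view per image and fixed bandwidths, whereas [7] estimates the penalties and the bandwidths from batches. We do not analyze training or downstream accuracy. We also do not determine how the constant of the logarithmic term in Thm. 1 depends on $d$.

## LLM Usage Statement

This paper, including its proofs, was written by Claude, an AI model built by Anthropic. No experiments were run, and the proofs have not been machine-checked.

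## References

[1] R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

[2] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261(1259), 2019.

[3] B. Borda and J.-C. Cuenin. Smoothing inequalities for transport metrics in compact spaces. arXiv:2510.21380, 2025.

[4] B. Borda, P. Grabner, and R. W. Matzke. Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus. arXiv:2308.06216, 2023.

[5] N. Burq, P. Gérard, and N. Tzvetkov. Strichartz inequalities and the nonlinear Schrödinger equation on compact manifolds. *American Journal of Mathematics*, 126:569–605, 2004.

[6] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

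[7] R. Das and P. Chaudhari. LeJEPA features are not isotropic, and should not be. arXiv:2611.31216, 2026.

[8] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 122, 2013.

[9] T. Jiang and T. Pham. Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444, 2025.

[10] Y. Kuang, Y. Dagade, D. Chakraborty, E. Learned-Miller, R. Balestriero, T. G. J. Rudner, and Y. LeCun. Radial-VCReg: More informative representation learning through radial Gaussianization. arXiv:2602.14272, 2026.

[11] F. Mémoli and T. Needham. Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646, 2018.

[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[13] X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics*, 41, 2013.

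[14] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

[15] M. Parakhin, A. M. Carvalho, and P. Haluptzok. The wristband Gaussian loss: Deterministic, composable latents via a sphere–interval decomposition. arXiv:2605.08749, 2026.

[16] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. *ESAIM: COCV*, 24, 2018. arXiv:1104.4631.

[17] S. Steinerberger. A Wasserstein inequality and minimal Green energy on compact manifolds. *Journal of Functional Analysis*, 281, 2021.

[18] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

[19] A. D. Wyner. Random packings and coverings of the unit $n$-sphere. *Bell System Technical Journal*, 46, 1967.

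[20] R. Zhao, Y. Chen, J. Zhang, Z. Zou, and T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

[21] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

---

# Supplementary Material

## A. Related work

The polar decomposition of the Gaussian is classical [12, Section 1.5]. Besides [7], it underlies the regularizers of Kuang et al. [10] and Parakhin et al. [15]. The latter prove an exact characterization of the Gaussian, and test their loss on data with correct marginals but dependent magnitude and direction.

Jiang and Pham [9] compare $\nu_\mu$ with $\mathcal C_d$ in the Kolmogorov distance. They derive testing rates in that distance and evaluate it on parametric families. Mémoli and Needham [11] show that distance distributions identify spheres within certain classes of spaces. Sharp or nearly sharp comparisons are known for other losses. Zhao et al. [20] bound the excess contrastive loss by a characteristic-function loss, and [14, 21] compare Wasserstein distances with their sliced versions. These comparisons do not treat the penalties in (1).

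Our proofs use several existing ideas.

- Smoothing a measure and then applying Peyre's inequality [16] is an established way to bound $W_2$ by a two-point energy [3, 4, 17]. Our addition is to bound this energy sharply by $W_2(\nu_\mu,\mathcal C_d)$.
- The integral that controls the sampling error in Sec. B.3 is the one in [2, Theorem 5.1]. The pairwise independence of inner products is also used in [9]. The function $\varphi$ comes from the volume bound for covering a sphere by caps, as in [19].
- Making a trigonometric polynomial flat by giving it nonlinear phases goes back to Hardy and Littlewood. On the sphere we do this with the dispersive estimate of [5].
- Smoothing with a band-limited kernel is standard in Wasserstein deconvolution [8, 13], where Gaussian noise gives the logarithmic exponent $1/2$. The power series features of the Gaussian kernel appear in [18]. The Jackson kernel and the square-root substitution on a half-line are classical in approximation theory.

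## B. Proofs

### B.1. Notation and standard facts

Throughout, $n=d-1$. The letter $C$ denotes a positive constant that depends only on $d$ and the bandwidths and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$. We use that $\gamma=\chi_d\otimes\sigma$ in polar coordinates. We also use that

$$
W_2(\alpha,\beta)\ge W_1(\alpha,\beta)\ge\int g\,\mathrm d(\alpha-\beta)
$$

for every 1-Lipschitz function $g$.

**Caps.** Let $p(s)=p_0(1-s^2)^{(n-2)/2}$ be the density of $\mathcal C_d$, and let $\Phi$ be its distribution function. We have $p_0\ge1/\pi$, because $\int_{-1}^1(1-s^2)^{-1/2}\,\mathrm ds=\pi$. A cap of angle $\arcsin r$ has measure

$$
V(r)=p_0\int_0^ry^{n-1}(1-y^2)^{-1/2}\,\mathrm dy.
$$

Substituting $y=rz$ shows that $V(r)/r^n$ increases from $p_0/n$ to $V(1)=1/2$. Hence

$$
\frac{r^n}{\pi n}\le V(r)\le\frac{r^n}2,\qquad 0\le r\le1.
\tag{2}
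$$

**Spherical harmonics.** The following facts are classical; see [6] for background. Harmonics of degree $k$ are eigenfunctions of $-\Delta$ with eigenvalue $\Lambda_k=k(k+d-2)$. They form a space of dimension $N_k$, where $N_0=1$ and, for $k\ge1$,

$$
N_k=(2k+d-2)\,q(k),\qquad q(k)=\frac{(k+d-3)!}{k!\,(d-2)!}.
$$

We write $f_k$ for the projection of $f\in L^2(\sigma)$ onto this space. The projection has kernel $N_kG_k(\langle x,y\rangle)$, where $G_k$ is the Gegenbauer polynomial normalized by $G_k(1)=1$. These polynomials are orthogonal in $L^2(\mathcal C_d)$, with squared norms $1/N_k$.

With $\mathcal LF=(1-s^2)F''-nsF'$, we have $\mathcal LG_k=-\Lambda_kG_k$. For $k\ge1$, on $[-1,1]$,

$$
|G_k|\le1,\qquad
|G_k''|\le G_k''(1)=\frac{\Lambda_k(\Lambda_k-n)}{n(n+2)},\qquad
\frac{(1-s^2)G_k'}{\Lambda_k}=\frac{G_{k-1}-G_{k+1}}{2k+d-2}.
\tag{3}
$$

Bernstein's inequality on great circles gives $\|\nabla g\|_\infty\le m\|g\|_\infty$ for every polynomial $g$ of degree at most $m$ on the sphere.

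**Peyre's inequality.** For probability measures $\alpha,\beta$ on a connected Riemannian manifold, [16, Theorem 1] states that

$$
W_2(\alpha,\beta)\le2\sup\Big\{\int g\,\mathrm d(\alpha-\beta):\ \int\|\nabla g\|^2\,\mathrm d\alpha\le1\Big\}.
$$

This holds for the geodesic metric, which dominates the Euclidean metric on the sphere. We use it in two cases. For a probability density $f\in L^2(\sigma)$, and for a distribution $\nu$ on $(-1,1)$ with distribution function $\Phi_\nu$,

$$
W_2^2(f\sigma,\sigma)\le4\sum_{k\ge1}\frac{\|f_k\|_2^2}{\Lambda_k},
\qquad
W_2^2(\nu,\mathcal C_d)\le4\int_{-1}^1\frac{(\Phi_\nu-\Phi)^2}{p}\,\mathrm ds.
\tag{4}
$$

### B.2. A small angular penalty forces nearly uniform directions

The next proposition has a free smoothing radius $r$. Choosing this radius proves Thm. 2(a).

**Proposition B.1.** *Let $d\ge2$ and $r\in(0,1]$. If $\ell_{\hat u}(\mu)\le\eta\,r^{d+3}$ with $0\le\eta\le1$, then*

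$$
W_2(\mu,\sigma)\le\varphi(r)+6d\,r\,\eta^{1/4}.
$$

*Proof.* **Smoothing over caps costs at most $\varphi(r)$.** Let $t=\sqrt{1-r^2}$ and $K(s)=(s-t)_+/Z$, where $Z$ is chosen so that $\int K\,\mathrm d\mathcal C_d=1$. Define

$$
f(y)=\int K(\langle x,y\rangle)\,\mathrm d\mu(x).
$$

Drawing $x\sim\mu$ and then $y$ with density $K(\langle x,\cdot\rangle)$ couples $\mu$ with $f\sigma$. In this coupling $\|x-y\|\le\varphi(r)$, so $W_2(\mu,f\sigma)\le\varphi(r)$.

**The kernel has controlled energy.** For $s=\sqrt{1-y^2}>t$,

$$
\frac{s-t}{s}=\frac{r^2-y^2}{s(s+t)}\ge\frac{r^2-y^2}2.
$$

Therefore

$$
Z\ge\frac{p_0}2\int_0^r(r^2-y^2)\,y^{n-1}\,\mathrm dy\ge\frac{r^{n+2}}{\pi n(n+2)}.
$$

Expand $K=\sum_k\lambda_kN_kG_k$, where $\lambda_k=\int KG_k\,\mathrm d\mathcal C_d\in[-1,1]$. On the support of $K$, both $s-t$ and $1-s^2$ are at most $r^2$. Apply Parseval's identity to the Lipschitz function $K(\langle x,\cdot\rangle)$ and to its gradient. With (2), this gives

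$$
\begin{aligned}
\sum_k\lambda_k^2N_k&=\int K^2\,\mathrm d\mathcal C_d\le\frac{\pi^2}2\,n^2(n+2)^2\,r^{-n},\\
\sum_k\lambda_k^2N_k\Lambda_k&=\int(1-s^2)K'^2\,\mathrm d\mathcal C_d\le\frac{\pi^2}2\,n^2(n+2)^2\,r^{-n-2}.
\end{aligned}
\tag{5}
$$

**The remaining cost is controlled by the inner products alone.** The reproducing property gives $\|f_k\|_2^2=\lambda_k^2N_k\int G_k\,\mathrm d\nu_\mu$. Fix $M\ge1$ and set

$$
F=\sum_{k=1}^M\frac{\lambda_k^2N_k}{\Lambda_k}\,G_k.
$$

This polynomial has mean zero under $\mathcal C_d$. Couple $s\sim\mathcal C_d$ and $s'\sim\nu_\mu$ optimally. Taylor's theorem at $s$ and the Cauchy–Schwarz inequality give

$$
\sum_{k=1}^M\frac{\|f_k\|_2^2}{\Lambda_k}
=\mathbb E\,[F(s')-F(s)]
\le\|F'\|_{L^2(\mathcal C_d)}\sqrt{\ell_{\hat u}}+\frac12\|F''\|_\infty\,\ell_{\hat u}.
\tag{6}
$$

**Both derivatives of $F$ are bounded by the energy of the kernel.** By (3), (5) and $n(n+2)\le d^2$,

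$$
\|F''\|_\infty\le\frac{1}{n(n+2)}\sum_k\lambda_k^2N_k\Lambda_k\le\frac{\pi^2}2\,d^2\,r^{-n-2}.
$$

For the first derivative, note that $s(1-s^2)p(s)$ vanishes at $\pm1$ and has derivative $(1-s^2-ns^2)p(s)$. Integration by parts gives

$$
-\int sF'\,\mathcal LF\,\mathrm d\mathcal C_d
=\frac12\int\big(1+(n-1)s^2\big)F'^2\,\mathrm d\mathcal C_d
\ge\frac12\|F'\|_{L^2(\mathcal C_d)}^2.
$$

Apply the Cauchy–Schwarz inequality to the left side, and then use $|\lambda_k|\le1$ and (5). We obtain

$$
\|F'\|_{L^2(\mathcal C_d)}\le2\|\mathcal LF\|_{L^2(\mathcal C_d)}\le2\Big(\sum_k\lambda_k^4N_k\Big)^{1/2}\le\sqrt2\,\pi\,d^2\,r^{-n/2}.
$$

Since $\ell_{\hat u}\le\eta\,r^{n+4}$, the right side of (6) is at most

$$
d^2r^2\Big(\sqrt2\,\pi\sqrt\eta+\frac{\pi^2}4\eta\Big)\le7d^2r^2\sqrt\eta.
$$

Let $M\to\infty$ and use (4). Then $W_2(f\sigma,\sigma)\le2\sqrt7\,d\,r\,\eta^{1/4}$, and the triangle inequality completes the proof. ∎

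**Proof of Thm. 2(a).** Let $b>0$ and $r=(d^8b)^{1/(d+3)}$. If $r\le1$, apply Prop. B.1 with $\eta=d^{-8}$ and use $r\le\varphi(r)$. If $r>1$, the independent coupling gives $W_2(\mu,\sigma)\le\sqrt2=\varphi(r)$. The case $b=0$ follows by letting $b\downarrow0$.

For the second inequality, we use

$$
d^8\le5^{d+3}\qquad\text{for all integers }d\ge2.
\tag{7}
$$

This is checked directly for $d\le5$, and it follows by induction for larger $d$ because $(6/5)^8<5$. The resulting constant is at most $4\cdot\sqrt2\cdot5<29$. ∎

### B.3. Random point sets attain the bound in high dimensions

We first show that a finite set can have a very small angular penalty. A volume argument then shows that it is far from uniform.

**Proposition B.2.** *For $d\ge6$ and $N\ge2$, there are $N$ points on $S^{d-1}$ whose empirical distribution $\mu$ satisfies $\ell_{\hat u}(\mu)\le360\,N^{-(d+3)/n}$.*

*Proof.* Choose $r\in(0,1]$ with $V(r)=1/N$. Put $t=\sqrt{1-r^2}$ and $\varepsilon^2=r^4/N$. By (2) and $n\ge5$,

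$$
\frac2N\le r^n\le\frac{\pi n}N,\qquad \frac1{N^2}\le\frac{\varepsilon^2}2.
$$

The density $p$ is even and decreases on $[0,1]$. Hence

$$
\min\{\Phi(s),1-\Phi(s)\}\le(1-|s|)\,p(s).
\tag{8}
$$

**The inner products of distinct points are close to $\mathcal C_d$.** Draw $N$ independent uniform points. Let $\hat\nu$ be the empirical distribution of their $m=N(N-1)/2$ inner products.

These inner products are pairwise independent. Indeed, if two of them share a point, then given that point they are independent with distribution $\mathcal C_d$. Thus $\mathbb E(\Phi_{\hat\nu}-\Phi)^2=\Phi(1-\Phi)/m$. By (4) and (8),

$$
\mathbb E\,W_2^2(\hat\nu,\mathcal C_d)\le\frac4m\int_{-1}^1(1-|s|)\,\mathrm ds\le\frac{16}{N^2}\le8\varepsilon^2.
$$

Fix a realization with $W_2^2(\hat\nu,\mathcal C_d)\le8\varepsilon^2$.

**The atom at $1$ can be spread over a short interval.** We have $\nu_\mu=N^{-1}\delta_1+(1-N^{-1})\hat\nu$. Let

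$$
\nu_1=\mathcal C_d|_{[t,1]}+(1-N^{-1})\,\mathcal C_d.
$$

The restriction has mass $1/N$. Coupling the two parts separately and using $1-t\le r^2$ gives

$$
W_2^2(\nu_\mu,\nu_1)\le\frac{r^4}N+8\varepsilon^2=9\varepsilon^2.
$$

**The distribution $\nu_1$ is close to $\mathcal C_d$.** The difference $|\Phi_{\nu_1}-\Phi|$ equals $\Phi/N$ on $[-1,t]$. On $[t,1]$ it is at most $1-\Phi\le1/N$. We split the integral in (4) at $0$ and $t$. By (8),

$$
\int_{-1}^0\frac{\Phi^2}{N^2p}\,\mathrm ds\le\frac1{4N^2}\le\frac{\varepsilon^2}8,
\qquad
\int_t^1\frac{(1-\Phi)^2}{p}\,\mathrm ds\le\frac{(1-t)^2}{2N}\le\frac{\varepsilon^2}2.
$$

On $[0,t]$ we have $1-s^2\ge r^2$. Since $n\ge5$,

$$
\int_0^t\frac{\mathrm ds}{N^2p}\le\frac{\pi r^{5-n}}{N^2}\int_0^t(1-s^2)^{-3/2}\,\mathrm ds\le\frac{\pi r^{4-n}}{N^2}\le\frac\pi2\,\varepsilon^2.
$$

The three terms sum to less than $9\varepsilon^2/4$, so $W_2(\nu_1,\mathcal C_d)\le3\varepsilon$. Therefore

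$$
\ell_{\hat u}(\mu)\le36\,\varepsilon^2\le36\,(\pi n)^{4/n}N^{-1-4/n}.
$$

Finally, $(\pi n)^{4/n}\le(5\pi)^{4/5}<10$. ∎

**Proof of Thm. 2(b).** We may assume $b>0$. Take $N=\lceil(360/b)^{n/(d+3)}\rceil$ and the distribution $\mu$ from Prop. B.2, so that $\ell_{\hat u}(\mu)\le b$. Let $r_b=(d^{-6}b)^{1/(d+3)}$. The caps of angle $\arcsin r_b$ around the $N$ points have total measure at most

$$
\frac{Nr_b^n}2\le\Big(\frac{360}{d^6}\Big)^{n/(d+3)}\le\frac1d.
$$

Here we used $360\le d^4$ and $n/(d+3)\ge1/2$. Every point outside these caps is at distance at least $\varphi(r_b)$ from the support of $\mu$. Hence

$$
W_2(\mu,\sigma)\ge W_1(\mu,\sigma)\ge\Big(1-\frac1d\Big)\varphi(r_b).
\tag{9}
$$

By (7), the right side is at least $\frac56\cdot\frac15\,b^{1/(d+3)}$. ∎

### B.4. Bounded oscillating densities attain the bound in every dimension

We use the following dispersive estimate [5, Lemma 2.5]. On a compact Riemannian manifold of dimension $n$ without boundary, for every $\psi\in C_c^\infty(\mathbb R)$ there are $\alpha,C_\psi>0$ such that

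$$
\|e^{\mathrm it\Delta}\psi(-h^2\Delta)\|_{L^1\to L^\infty}\le C_\psi|t|^{-n/2}
\qquad\text{for }0<h\le1,\ 0<|t|\le\alpha h.
$$

On the sphere, this is a bound on the kernel of the operator. After adjusting $C_\psi$ for the normalization of $\sigma$, it reads

$$
\sup_{s\in[-1,1]}\Big|\sum_ke^{-\mathrm it\Lambda_k}\psi(h^2\Lambda_k)N_kG_k(s)\Big|\le C_\psi|t|^{-n/2}.
\tag{10}
$$

**Proposition B.3.** *Let $d\ge2$. For every sufficiently small $h>0$, there is a real polynomial $f$ on $S^{d-1}$ such that*

$$
\int f\,\mathrm d\sigma=0,\qquad
\|f\|_\infty\le1,\qquad
\|\nabla f\|_\infty\le\frac Ch,\qquad
\int f^2\,\mathrm d\sigma\ge\frac1C,
$$

*and $\mu=(1+f)\sigma$ satisfies $\ell_{\hat u}(\mu)\le Ch^{d+3}$.*

*Proof.* **The dispersive estimate gives a bounded polynomial.** Fix a nonzero real function $\psi\in C_c^\infty((1,4))$, and put $\psi_1(\lambda)=\psi(\lambda)/\sqrt\lambda$. Choose $\alpha$ so that (10) holds for both functions, and set $t=\alpha h$. Define

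$$
\begin{aligned}
A(s)&=h^{n/2}\sum_k\cos(t\Lambda_k)\,\psi(h^2\Lambda_k)\,N_kG_k(s),\\
B(s)&=h^{n/2}\sum_k\sin(t\Lambda_k)\,\psi_1(h^2\Lambda_k)\,N_kG_k(s).
\end{aligned}
$$

Both polynomials have degree at most $2/h$. Taking real and imaginary parts in (10) shows that both are bounded by $C$ on $[-1,1]$. Let

$$
g(x)=A(x_1)+\sqrt n\,h\,x_2B'(x_1).
$$

By Bernstein's inequality, $|x_2B'(x_1)|\le\sqrt{1-x_1^2}\,|B'(x_1)|\le C/h$. Hence $\|g\|_\infty\le C$. A second application gives $\|\nabla g\|_\infty\le C/h$.

**The phases cancel in the energy of each degree.** The function $x_2G_k'(x_1)$ is the derivative of $G_k(x_1)$ along a rotation, so it is a harmonic of degree $k$. It is odd in $x_2$, and hence orthogonal to $G_k(x_1)$. Its squared norm is

$$
\frac1n\int(1-s^2)G_k'^2\,\mathrm d\mathcal C_d=\frac{\Lambda_k}{nN_k}.
$$

It follows that

$$
\|g_k\|_2^2=h^n\psi(h^2\Lambda_k)^2N_k\big(\cos^2(t\Lambda_k)+\sin^2(t\Lambda_k)\big)=h^n\psi(h^2\Lambda_k)^2N_k.
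\tag{11}
$$

In particular, $g_0=0$. For small $h$, there are at least $1/(Ch)$ degrees $k\asymp1/h$ at which $\psi(h^2\Lambda_k)^2\ge1/C$. At these degrees $N_k\asymp h^{1-n}$, so $\|g\|_2^2\ge1/C$.

Set $f=\delta g$, where $\delta>0$ is independent of $h$ and small enough that $\|f\|_\infty\le1$. This proves the first four claims.

**A smooth energy profile makes the angular penalty small.** For $k\ge1$ we have $\int G_k\,\mathrm d\nu_\mu=\|f_k\|_2^2/N_k$. Polynomials determine measures on $[-1,1]$, so $\nu_\mu$ has density $1+\sum_k\|f_k\|_2^2\,G_k$ with respect to $\mathcal C_d$.

Put $\beta_k=\|f_k\|_2^2/(2k+d-2)$ for $k\ge1$, and $\beta_k=0$ for $k\le0$. Integrating the identity $((1-s^2)pG_k')'=-\Lambda_kpG_k$ and using (3), we get

$$
\Phi_{\nu_\mu}-\Phi=-p\sum_{k\ge1}\beta_k(G_{k-1}-G_{k+1})=-p\sum_{k\ge0}(\beta_{k+1}-\beta_{k-1})G_k.
$$

By (4) and orthogonality,

$$
\ell_{\hat u}(\mu)\le4\sum_{k\ge0}\frac{(\beta_{k+1}-\beta_{k-1})^2}{N_k}.
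$$

By (11), $\beta_k=\delta^2h^n\psi(h^2\Lambda_k)^2q(k)$. The function $q$ is a polynomial of degree $n-2$ if $d\ge3$, and it equals $1/k$ if $d=2$.

Treat $k\asymp1/h$ as a real variable. Then $q=O(h^{2-n})$, $q'=O(h^{3-n})$, and the derivative of $\psi(h^2\Lambda_k)^2$ is $O(h)$. So $\beta_{k+1}-\beta_{k-1}=O(h^3)$. The sum has $O(1/h)$ nonzero terms, each of size $O(h^6\cdot h^{n-1})$. Hence $\ell_{\hat u}(\mu)=O(h^{n+4})$. ∎

**Proof of Thm. 2(c).** Let $b>0$. Take $h=h_0b^{1/(d+3)}$, where $h_0$ depends only on $d$ and is so small that Prop. B.3 applies and gives $\ell_{\hat u}(\mu)\le b$.

The function $u\mapsto\rho f(\hat u)$ is continuous at the origin. Elsewhere its gradient has squared norm $f^2+\|\nabla f\|^2$. It is therefore $C/h$-Lipschitz on $\mathbb R^d$. Its integral against $\mu-\sigma$ is $\int f^2\,\mathrm d\sigma$. Its integral against $\chi_d\otimes\mu-\gamma$ is the same number times the mean of $\chi_d$. Hence

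$$
W_2(\mu,\sigma)\ge\frac{b^{1/(d+3)}}C,
\qquad
W_2(\chi_d\otimes\mu,\gamma)\ge\frac{b^{1/(d+3)}}C.
\tag{12}
$$

Use the first bound for the four dimensions $2\le d\le5$, and part (b) for $d\ge6$. This gives an absolute constant $c_0$. ∎

**Proof of Thm. 2(d).** The function $x\mapsto\log\varphi(e^x)$ is continuous, is constant for $x\ge0$, and equals $x+o(1)$ as $x\to-\infty$. So it is uniformly continuous on $\mathbb R$. In parts (a) and (b), the logarithm of the argument of $\varphi$ differs from $\log b^{1/(d+3)}$ by at most $8\log d/(d+3)$. This tends to zero and does not depend on $b$. ∎

### B.5. A small independence penalty forces a nearly product distribution

We pass $P$ and $Q=P_\rho\otimes\mu$ through the same random map. The two outputs are close in total variation, and each output locates its input accurately. Together, these facts give a coupling of $P$ and $Q$.

**Proposition B.4.** *If $\ell_\rho\le a\le1$ and $\ell_\perp\le e^{-L}$ with $L\ge\log2$, then*

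$$
W_2(P,Q)\le4\sqrt a+CL^{-3/4}.
$$

*Proof.* We have $\mathbb E\rho^2\le(\sqrt d+1)^2$, so $W_2(P,Q)\le C$. We may therefore assume that $L$ exceeds a large constant. Write $\tau=\tau_\rho$. The $o(L)$ terms below depend only on $L$, $d$ and the bandwidths.

**The penalty controls weighted moments.** The kernel has the expansion

$$
\kappa=e^{-1/\tau_{\hat u}^2}\,e^{-(\rho^2+\rho'^2)/(2\tau^2)}\sum_{j,m\ge0}\frac{(\rho\rho')^j\langle x,x'\rangle^m}{\tau^{2j}j!\;\tau_{\hat u}^{2m}m!}.
$$

Replacing each term by its absolute value gives a function bounded by $1$, so we may integrate term by term. With the tensors $M_{jm}=\int\rho^je^{-\rho^2/(2\tau^2)}x^{\otimes m}\,\mathrm d(P-Q)$,

$$
\ell_\perp=e^{-1/\tau_{\hat u}^2}\sum_{j,m\ge0}\frac{\|M_{jm}\|^2}{\tau^{2j}j!\;\tau_{\hat u}^{2m}m!}.
$$

Pairing $M_{jm}$ with $y^{\otimes m}$ for a unit vector $y$ gives

$$
\Big|\int\rho^je^{-\rho^2/(2\tau^2)}\langle x,y\rangle^m\,\mathrm d(P-Q)\Big|\le Ce^{-L/2}\,\tau^j\sqrt{j!}\;\tau_{\hat u}^m\sqrt{m!}.
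\tag{13}
$$

**A polynomial kernel smooths the direction.** Let $k=\lceil L^{3/4}\rceil$. Define the Jackson kernel $J$ by

$$
J(\cos\theta)\propto\Big(\frac{\sin(k\theta/2)}{\sin(\theta/2)}\Big)^{2d},\qquad\int J\,\mathrm d\mathcal C_d=1.
$$

It is a nonnegative polynomial of degree less than $dk$. Before normalization, it is at most $\min\{k,\pi/\theta\}^{2d}$, and it is at least $(2k/\pi)^{2d}$ for $\theta\le\pi/k$. Integrating against $p_0\sin^{n-1}\theta\,\mathrm d\theta$ and using $2d>n+2$, we get

$$
\|J\|_\infty\le Ck^n,\qquad\int\|x-y\|^2J(\langle x,y\rangle)\,\mathrm d\sigma(y)\le Ck^{-2}.
\tag{14}
$$

The Chebyshev coefficients of $J$ are bounded by $2\|J\|_\infty$. The absolute values of the coefficients of the $m$-th Chebyshev polynomial sum to at most $3^m$. So the absolute values of the coefficients of $J$ sum to $e^{O(k)}$. Since $k\log k=o(L)$, (13) implies that for all $j$ and $y$,

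$$
\Big|\int\rho^je^{-\rho^2/(2\tau^2)}J(\langle x,y\rangle)\,\mathrm d(P-Q)\Big|\le e^{-L/2+o(L)}\,\tau^j\sqrt{j!}.
\tag{15}
$$

**The square root of the magnitude is controlled up to frequency $L^{3/4}$.** Let $I=\lfloor L/8\rfloor$ and

$$
w(\rho)=e^{-\rho^2/(2\tau^2)}\sum_{i=0}^I\frac1{i!}\Big(\frac{\rho^2}{2\tau^2}\Big)^i\in(0,1].
$$

Then $1-w(\rho)=\mathbb P(Y>I)$ for a Poisson variable $Y$ with mean $\rho^2/(2\tau^2)$. Markov's inequality for $2^Y$ gives

$$
1-w(\rho)\le(\sqrt e/2)^I\qquad\text{for }\rho\le\rho_0:=\tau\sqrt I.
\tag{16}
$$

Define $T\asymp L^{3/4}$ by $(\sqrt2\,\tau T^2)^{2/3}=L/12$. For $|t|\le T$, expand

$$
w(\rho)\cos(t\sqrt\rho)=e^{-\rho^2/(2\tau^2)}\sum_{i=0}^I\sum_{j\ge0}\frac{(-1)^jt^{2j}\rho^{2i+j}}{(2\tau^2)^i\,i!\,(2j)!}.
$$

The corresponding series of absolute values is $w(\rho)\cosh(t\sqrt\rho)$, which is bounded in $\rho$. So we may apply (15) term by term. We have $(2i+j)!\le2^{4i+j}(i!)^2j!$ and $(2j)!\ge(j!)^2$. Therefore

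$$
\sum_{i=0}^I\sum_{j\ge0}\frac{T^{2j}\tau^{2i+j}\sqrt{(2i+j)!}}{(2\tau^2)^i\,i!\,(2j)!}
\le2^{I+1}\sum_{j\ge0}\Big(\frac{(L/12)^j}{j!}\Big)^{3/2}
\le2^{I+1}e^{L/8}\le2e^{L/4}.
$$

We conclude that, for all $|t|\le T$ and all unit vectors $y$,

$$
\Big|\int w(\rho)\cos(t\sqrt\rho)\,J(\langle x,y\rangle)\,\mathrm d(P-Q)\Big|\le e^{-L/4+o(L)}.
\tag{17}
$$

**After smoothing, the two distributions are close in total variation.** Let $\xi$ have density proportional to $(\sin(z/6)/z)^6$. Then $\mathbb E\xi^4<\infty$, and the characteristic function of $\xi$ vanishes outside $[-1,1]$.

Given an input $(\rho,x)$, the random map returns a symbol $*$ with probability $1-w(\rho)$. Otherwise it returns $(z,y)$, where

$$
z=\pm\sqrt\rho+\xi/T,\qquad y\sim J(\langle x,\cdot\rangle)\,\sigma.
$$

The sign is uniform, and all random choices are independent given the input. Let $Z$ and $Z'$ be the outputs for inputs $u\sim P$ and $v\sim Q$.

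The two outputs equal $*$ with the same probability, because $P$ and $Q$ have the same magnitude marginal. By Fourier inversion, the difference of their densities with respect to $\mathrm dz\,\mathrm d\sigma(y)$ is

$$
\frac1{2\pi}\int_{-T}^Te^{-\mathrm itz}\;\mathbb E\big[e^{\mathrm it\xi/T}\big]\int w(\rho)\cos(t\sqrt\rho)\,J(\langle x,y\rangle)\,\mathrm d(P-Q)\,\mathrm dt.
$$

By (17), this is at most $e^{-L/5}$ in absolute value. Since $\mathbb Ez^2\le C$, each output gives mass at most $CL^{-4}$ to $\{|z|>L^2\}$. The total variation distance between the outputs is therefore at most $2L^2e^{-L/5}+CL^{-4}\le CL^{-4}$.

**Coupling the outputs couples the inputs.** Couple $Z$ and $Z'$ so that $\mathbb P(Z\ne Z')\le CL^{-4}$. Draw $u$ given $Z$, and $v$ given $Z'$, from their conditional distributions. Let $E$ be the event $\{Z=Z'\ne*\}$.

When $Z=(z,y)$, we have

$$
\|u-z^2y\|\le\rho\|x-y\|+\frac{2\sqrt\rho\,|\xi|}T+\frac{\xi^2}{T^2}.
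$$

By (14), $\mathbb E[\|u-z^2y\|^2\mathbf 1_{Z\ne*}]\le C(k^{-2}+T^{-2})$. The same bound holds for $v$ and $Z'$. On $E$ the two outputs give the same point $z^2y$, so

$$
\mathbb E\big[\|u-v\|^2\mathbf 1_E\big]\le CL^{-3/2}.
$$

Outside $E$, either $Z\ne Z'$ or both outputs equal $*$. By (16),

$$
\mathbb E\big[\|u\|^2\mathbf 1_{E^c}\big]\le\mathbb E\big[\rho^2\mathbf 1_{\rho>\rho_0}\big]+\rho_0^2\big(CL^{-4}+(\sqrt e/2)^I\big).
$$

Couple $\rho$ optimally with $R\sim\chi_d$. Separating the cases $R\le\rho/2$ and $R>\rho/2$ gives

$$
\rho^2\mathbf 1_{\rho>\rho_0}\le4(\rho-R)^2+4R^2\mathbf 1_{R>\rho_0/2}.
$$

Since $\rho_0^2\asymp L$ and $\mathbb ER^6<\infty$, we get $\mathbb E[\|u\|^2\mathbf 1_{E^c}]\le4a+CL^{-2}$. The same bound holds for $v$. Using $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$ outside $E$, we obtain $W_2^2(P,Q)\le16a+CL^{-3/2}$. ∎

### B.6. The logarithmic exponent cannot be improved

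The example below makes the dependence oscillate in $\sqrt\rho$ and leaves both marginals unchanged.

**Proposition B.5.** *For every $L\ge\log2$, there is a distribution $P$ with marginals $\chi_d$ and $\sigma$ such that $\ell_\perp\le e^{-L}$ and $W_2(P,\gamma)\ge L^{-3/4}/C$.*

*Proof.* **The perturbation preserves the marginals.** For $T\ge39$, let

$$
H(\rho)=T^{-1}\rho^de^{-\rho^2}\sin(T\sqrt\rho).
$$

Then $|H'(\rho)|\le C(\rho^{d-1}+\rho^{d+1})e^{-\rho^2}$. The density $\chi_d(\rho)$ is proportional to $\rho^{d-1}e^{-\rho^2/2}$. Hence $\delta|H'(\rho)|\le\chi_d(\rho)$ for some $\delta>0$ that depends only on $d$. Define

$$
\mathrm dP=\big(\chi_d(\rho)+\delta H'(\rho)\,x_1\big)\,\mathrm d\rho\,\mathrm d\sigma(x).
$$

Since $\int_0^\infty H'\,\mathrm d\rho=0$ and $\int x_1\,\mathrm d\sigma=0$, this is a probability distribution with marginals $\chi_d$ and $\sigma$. In particular, $Q=\gamma$.

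**The distance to the Gaussian is at least of order $1/T$.** Let $g(\rho)=-\int_0^\rho\operatorname{sign}H$. Since $|g'|\le1$ and $|g(\rho)|\le\rho$, the function $\rho x\mapsto g(\rho)x_1$ has squared gradient

$$
g'^2x_1^2+(g/\rho)^2(1-x_1^2)\le1
$$

almost everywhere. It is therefore 1-Lipschitz on $\mathbb R^d$. Integration by parts gives

$$
W_2(P,\gamma)\ge\frac\delta d\int_0^\infty gH'\,\mathrm d\rho=\frac\delta d\int_0^\infty|H|\,\mathrm d\rho\ge\frac1{CT}.
$$

**The penalty is exponentially small in $T^{4/3}$.** Let $\hat H(\xi)=\int_0^\infty H(\rho)e^{\mathrm i\xi\rho}\,\mathrm d\rho$. The integral defining $\ell_\perp$ is the product of a nonnegative radial factor and an angular factor that is at most $1$. The radial kernel is the characteristic function of $\xi\sim\mathrm N(0,\tau_\rho^{-2})$ at $\rho-\rho'$. Hence

$$
\ell_\perp\le\delta^2\,\mathbb E\big[\xi^2|\hat H(\xi)|^2\big].
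$$

Substituting $\rho=z^2$ and using parity,

$$
\hat H(\xi)=\frac1{\mathrm iT}\int_{\mathbb R}z^{2d+1}\exp\big(-z^4+\mathrm i\xi z^2+\mathrm iTz\big)\,\mathrm dz.
$$

The integrand is entire and decays rapidly in horizontal strips. So we can move the contour to $z=s+\mathrm iy$, with $y=(T/39)^{1/3}\ge1$. For $|\xi|\le y^2$, the real part of the exponent is at most

$$
-s^4+6s^2y^2-y^4+2|s|y^3-39y^4\le-\frac{s^4}2-2y^4.
$$

Here we used $6s^2y^2\le s^4/4+36y^4$ and $2|s|y^3\le s^4/4+2y^4$. Thus, for $|\xi|\le y^2$,

$$
|\hat H(\xi)|\le Cy^{2d+1}e^{-2y^4}\le Ce^{-y^4}.
$$

For the remaining frequencies, we use $|\hat H|\le C$ and $\mathbb E[\xi^2\mathbf 1_{|\xi|>y^2}]\le Ce^{-\tau_\rho^2y^4/4}$. Altogether, $\ell_\perp\le C\exp(-T^{4/3}/C)$. Taking $T$ to be a sufficiently large constant multiple of $L^{3/4}$ proves both claims. ∎

### B.7. Combining the three penalties

**Proof of Thm. 1.** Let $P$ satisfy the three constraints. Take an optimal coupling $(\rho,R)$ of $P_\rho$ and $\chi_d$. Independently, take an optimal coupling $(x,y)$ of $\mu$ and $\sigma$. Then $\rho x\sim Q$, $Ry\sim\gamma$, and $\rho x-Ry=(\rho-R)x+R(x-y)$. Hence

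$$
W_2(Q,\gamma)\le\sqrt a+\sqrt d\,W_2(\mu,\sigma).
$$

With Thm. 2(a) and Prop. B.4, this gives

$$
W_2(P,\gamma)\le5\sqrt a+29\sqrt d\;b^{1/(d+3)}+C\Big(\log\frac1c\Big)^{-3/4}.
$$

If $c=0$, we let $L\to\infty$ in Prop. B.4.

For the lower bound, we use three examples.

1. The distribution of $(R+\sqrt a)\,y$, with independent $R\sim\chi_d$ and $y\sim\sigma$, has penalties $(a,0,0)$. Testing against $\|u\|$ shows that its distance to $\gamma$ is at least $\sqrt a$.
2. The distribution $\chi_d\otimes\mu$ in (12) has $\ell_\rho=\ell_\perp=0$ and $\ell_{\hat u}\le b$. Its distance is at least $b^{1/(d+3)}/C$.
3. The distribution in Prop. B.5, with $L=\log(1/c)$, has $\ell_\rho=\ell_{\hat u}=0$ and $\ell_\perp\le c$. Its distance is at least $L^{-3/4}/C$.

If $b=0$ or $c=0$, we use $\gamma$ as the corresponding example. All three examples satisfy the constraints, and the largest of the three distances is at least their average. ∎

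**Proof of Thm. 3.** For the upper bound, let $(\rho,x)\sim P$. By the gluing lemma, we can adjoin $R\sim\chi_d$ and $y\sim\sigma$ so that $(\rho,R)$ and $(x,y)$ are optimal couplings. Let $R'\sim\chi_d$ be independent of all these variables. Then $R'y\sim\gamma$, and

$$
\rho x-R'y=(\rho-R)x+(R-R')x+R'(x-y).
$$

The three terms have $L^2$ norms at most $\sqrt a$, $\sqrt{2\operatorname{Var}R}$ and $\sqrt d\,\omega_d(b)$. The Gaussian Poincaré inequality gives $\operatorname{Var}R\le1$. Thm. 2(a) now proves the upper bound.

For the lower bound, assume $b>0$ and take $P=\chi_d\otimes\mu$ with $\mu$ from (9). This distribution has $\ell_\rho=\ell_\perp=0$ and $\ell_{\hat u}\le b$. In any coupling of $\rho x\sim P$ with $Ry\sim\gamma$,

$$
\|\rho x-Ry\|^2=(\rho-R)^2+\rho R\,\|x-y\|^2.
$$

Both magnitudes follow $\chi_d$, so $\mathbb E[(\rho R)^{-1}]\le\mathbb E[R^{-2}]=1/(d-2)$. By the Cauchy–Schwarz inequality,

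$$
W_1(\mu,\sigma)^2\le\mathbb E\big[\rho R\|x-y\|^2\big]\;\mathbb E\big[(\rho R)^{-1}\big]\le\frac{\mathbb E\|\rho x-Ry\|^2}{d-2}.
$$

Together with (9), this proves the lower bound.

Finally, if $b_d^{1/d}\to r$, both arguments of $\varphi$ in the theorem tend to $r$. The limit follows because $\varphi$ is continuous and $\varphi(r)^2=2-2\sqrt{1-r^2}$. ∎
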